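# A One-Table Proof of Convergence for Learning by Posterior Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm ALPP of Xiang, Beddoes and Poole updates a finite Bayesian network of diameter 1 from an expert's posterior probabilities. Their main theorem says that, given independent cases and an expert whose model is the true one, the network converges to the expert's from any initial state. We give a shorter proof. Everything ALPP adds to its counts can be read from a single table, in which each cell is a symptom count multiplied by a fixed posterior. The theorem then reduces to the convergence of relative frequencies and the rule $p(\mathbf v)p(\mathbf h|\mathbf v)=p(\mathbf h,\mathbf v)$. The same table identifies the limit for an imperfect expert who assigns positive probability to all symptom patterns that can occur.

## 1 Introduction

The probabilities in a Bayesian network can be stored as ratios of imaginary sample sizes, which grow as confirmed cases arrive [Spiegelhalter *et al.* 89]. For unconfirmed cases, Xiang, Beddoes and Poole [Xiang *et al.* 90] proposed the Algorithm of Learning by Posterior Probability (ALPP), which divides each case among the possible diagnoses according to an expert's posterior. It resembles fractional updating [Titterington 76], except that the fractions come from the expert rather than from the network being trained.

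Their Theorem 1 states that ALPP converges to the model of a perfect expert. Their proof, the only one written for ALPP that we have seen, has two separate chains of limits, one for the priors and one for the forward conditional probabilities (FCPs). Each chain expands the counts, regroups the cases by symptom pattern, takes a limit inside the resulting sums, and collapses those sums again.

A shorter route is to regard each increment as a conditional expectation, compute its mean by the law of total expectation, and apply the strong law of large numbers to the increments. Reasoning of this kind is standard for the EM algorithm [Cappé and Moulines 09] and for learning from soft labels [Menon *et al.* 21].

The proof given here needs neither the two chains nor the mean of any increment. It takes one limit, in one cell of a table, before anything is summed. Its only probabilistic input is that relative frequencies converge. The original proof uses this fact too, and we include its short classical proof so that nothing rests on a citation.

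The ingredients are not new. Grouping cases by symptom pattern comes from [Xiang *et al.* 90]. Our table, once normalized, is Jeffrey's rule [Jeffrey 65] applied to the observed frequencies, and it is also the distribution formed in the E-step of EM [Csiszár and Tusnády 84] [Pinzón and Palamidessi 25]. Our contribution is to use it to shorten the analysis of ALPP.

Section 2 explains the idea and section 3 states the algorithm. Section 4 contains the proofs, and section 5 works an example.

## 2 What Posterior Distributions Leave to Be Learned

Three models are involved: the real world $P_r$, the expert $P_e$ and the system $P_s$. They share one directed acyclic graph (DAG).

A joint distribution of diseases $\mathbf h$ and symptoms $\mathbf v$ has two factors, $p(\mathbf v)$ and $p(\mathbf h|\mathbf v)$. The expert hands over the second factor exactly, every time $\mathbf v$ is seen. Only the first has to be estimated, and since symptoms are observed, counting them is enough. This is hard to see in the stored sample sizes, each of which mixes many symptom patterns. We therefore keep the patterns apart until the limit has been taken.

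## 3 The Algorithm

We use the following notation.

- $H_1,\ldots,H_N$ and $V_1,\ldots,V_M$ are the parent and child variables of a DAG of diameter 1. Each has finitely many values and lies on at least one arc.
- $\mathbf h$ and $\mathbf v$ are assignments of values to all parents and to all children. A pair $(\mathbf h,\mathbf v)$ is a *cell*, and an event is a set of cells.
- $A$ is an event fixing the value of one child, and $B$ is an event fixing the values of all parents of that child.
- $\mathbf v^1,\mathbf v^2,\ldots$ are the symptoms of successive cases, drawn independently from $P_r$.
- $u_c(\mathbf v)$ is the number of times $\mathbf v$ occurs among the first $c$ cases.
- $p_r$, $p_e$ and $p_s^c$ are probabilities in the world, in the expert's model, and in the system after $c$ cases.

The joint distribution of a network is the product of its priors and FCPs. If $p_e(\mathbf v)=0$, we let $p_e(\cdot|\mathbf v)$ be any fixed distribution, so that the product rule holds in every cell.

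For each child, ALPP stores sample sizes $a^c(A,B)$ and $b^c(B)$. An *initial state* is any choice with $a^0(A,B)\ge0$ and $\sum_A a^0(A,B)=b^0(B)>0$. Let $\delta^c$ be 1 if $\mathbf v^c$ agrees with $A$, and 0 otherwise. The update is

$$a^c(A,B)=a^{c-1}(A,B)+\delta^c\,p_e(B|\mathbf v^c),\qquad b^c(B)=b^{c-1}(B)+p_e(B|\mathbf v^c).$$

The system's FCPs and priors are

$$p_s^c(A|B)=\frac{a^c(A,B)}{b^c(B)},\qquad p_s^c(H_i=h)=\frac{\sum_{B\subseteq\{H_i=h\}}b^c(B)}{\sum_B b^c(B)},\tag{1}$$

where the sums range over the parent configurations of any chosen child of $H_i$.

## 4 Convergence

The expert is *perfect* when $P_e=P_r$. By Borel's law of frequencies, proved below, with probability one

$$u_c(\mathbf v)/c\to p_r(\mathbf v)\quad\text{for every }\mathbf v.\tag{2}$$

**Theorem 1** [Xiang *et al.* 90] *With a perfect expert and any initial state, $P_s$ converges to $P_e$ with probability one. That is, every prior, every FCP with $p_e(B)>0$, and the joint distribution converge to those of $P_e$.*

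Proof:

Start with an empty table. Whenever a case with symptoms $\mathbf v$ arrives, add $p_e(\mathbf h|\mathbf v)$ to the cell $(\mathbf h,\mathbf v)$, for every $\mathbf h$. Write $T^c(E)$ for the total in the cells of an event $E$ after $c$ cases. Case $c$ adds $p_e(B|\mathbf v^c)$ to $B$ and $\delta^c p_e(B|\mathbf v^c)$ to $A\&B$. These are the increments of ALPP, so

$$a^c(A,B)=a^0(A,B)+T^c(A\&B),\qquad b^c(B)=b^0(B)+T^c(B).$$

A cell receives the same amount each time its symptoms occur. Hence, by (2) and $P_r=P_e$,

$$\frac{T^c(\mathbf h,\mathbf v)}{c}=\frac{u_c(\mathbf v)}{c}\,p_e(\mathbf h|\mathbf v)\;\longrightarrow\;p_e(\mathbf v)\,p_e(\mathbf h|\mathbf v)=p_e(\mathbf h,\mathbf v).\tag{3}$$

Adding finitely many cells gives $a^c(A,B)/c\to p_e(A\&B)$ and $b^c(B)/c\to p_e(B)$. The ratios in (1) therefore tend to $p_e(A|B)$ and $p_e(H_i=h)/1$.

Finally, $p_s^c(\mathbf h,\mathbf v)$ is a product of these ratios, all in $[0,1]$. If the values in $\mathbf h$ all have positive priors in $P_e$, then each $B$ involved has $p_e(B)>0$, and every factor converges to the expert's. Otherwise one factor tends to 0, and the product tends to $0=p_e(\mathbf h,\mathbf v)$.

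□

The condition $p_e(B)>0$ loses nothing. Without it the conditional probability $p_e(A|B)$ is undefined, and the original proof also divides by $p_e(B)$.

For completeness we prove (2), by the argument of Rajchman (1932; see [Werner]). Fix $\mathbf v$, and put $p=p_r(\mathbf v)$ and $u_c=u_c(\mathbf v)$. The variable $u_c/c$ has mean $p$ and variance at most $1/c$, so

$$\mathbb E\sum_{m\ge1}\left(\frac{u_{m^2}}{m^2}-p\right)^2\le\sum_{m\ge1}\frac1{m^2}<\infty .$$

With probability one the series on the left is finite, and then $u_{m^2}/m^2\to p$. For $m^2\le c<(m+1)^2$, the ratio $u_c/c$ lies between $u_{m^2}/(m+1)^2$ and $u_{(m+1)^2}/m^2$, both of which tend to $p$. There are finitely many $\mathbf v$, so (2) follows.

Perfection of the expert was used only to replace $p_r(\mathbf v)$ by $p_e(\mathbf v)$ in (3). Omitting that step gives an explicit form of Theorem 2 of [Xiang *et al.* 90], together with a bound on the discrepancy that they leave unspecified. Theorem 1 does not depend on it.

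**Theorem 2** *Suppose that $p_e(\mathbf v)>0$ whenever $p_r(\mathbf v)>0$, and put*

$$q(\mathbf h,\mathbf v)=p_r(\mathbf v)\,p_e(\mathbf h|\mathbf v),\qquad d=\tfrac12\sum_{\mathbf v}|p_r(\mathbf v)-p_e(\mathbf v)|.$$

*From any initial state, with probability one, each prior converges to $q(H_i=h)$ and each FCP with $q(B)>0$ converges to $q(A|B)$. These limits are continuous in $P_e$ wherever the stated positivity conditions hold. The limiting priors are within $d$ of the expert's. If $q(B)$ and $p_e(B)$ are both positive, the limiting FCP is within $d/p_e(B)$ of the expert's.*

Proof:

(a) Limits. The limit in (3) is now $q(\mathbf h,\mathbf v)$, and the passage from cells to the ratios (1) is unchanged. The resulting limits are rational functions of the entries of $P_e$ with nonzero denominators, so they are continuous.

(b) Discrepancy. Summing over $\mathbf h$ first gives $\sum_{\mathbf h,\mathbf v}|q-p_e|=2d$. Both distributions have total mass 1, so $|\sum g\,(q-p_e)|\le d$ for any function $g$ on cells whose values lie in an interval of length 1. For a prior, let $g$ be the indicator of $\{H_i=h\}$. For an FCP, let $\theta=q(A|B)$ and $g=\mathbf 1_{A\&B}-\theta\mathbf 1_B$, which takes values in $[-\theta,1-\theta]$. Then $\sum g\,q=0$ and $\sum g\,p_e=p_e(B)\,(p_e(A|B)-\theta)$, which gives the bound.

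□

## 5 An Example

Take the link from *fire* to *report* in the alarm network of [Xiang *et al.* 90] as a network by itself, with $p(f)=0.25$, $p(r|f)=0.70$ and $p(r|\overline f)=0.06$. Then $p(r)=0.22$, and a perfect expert supplies $p(f|r)=35/44$ and $p(f|\overline r)=5/52$. Suppose that 22 of 100 cases have a report. In whatever order they arrive, the table is

| | $r$ (22 cases) | $\overline r$ (78 cases) |
|---|---|---|
| $f$ | 17.5 | 7.5 |
| $\overline f$ | 4.5 | 70.5 |

The symptom frequencies are exact, so the table is exactly 100 times the true joint distribution. A system starting from $p_s^0(r|f)=0.4/1$ now holds $(0.4+17.5)/(1+25)\approx0.688$. Its remaining error is due entirely to the initial sample sizes.

## 6 Remarks

The convergence of ALPP comes down to line (3). Several features of the algorithm can be read from it.

- Randomness enters only through (2). Theorem 1 holds along every sequence of cases with the correct limiting frequencies, including dependent and deterministic sequences.

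- No proof of Theorem 1 can avoid establishing or using Borel's law. With one binary parent and one child that copies it, the learned prior is a relative frequency with initial counts added, and the theorem reduces to that law.

- The convergence of the priors and FCPs uses none of the independence relations of the DAG. These enter only when the factors are multiplied into a joint distribution.

- The table is a device of the proof. ALPP does not need to store it.

- ALPP recovers $P_e$ whenever the expert is right about the distribution of symptoms ($d=0$), even if the expert is wrong about their causes. Convergence to the expert is therefore no guarantee that the expert is correct.
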